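# Customer-Level Private Inventory Policy Learning for the Feature-based Newsvendor: Optimal Regret at the Price of Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The demand recorded in one period is a sum of customers' purchases, and a regular customer contributes to every period. Existing private algorithms for the feature-based newsvendor hide one period of data, which does not hide such a customer. This paper determines the cost of hiding an entire purchase history under $\mu$-Gaussian differential privacy. Suppose that one customer can change each of $n$ recorded demands by up to $\Delta$, and that the policy has $p$ coefficients. We release one draw from a density proportional to a negative power of the gap between a convolution-smoothed cost and the unsmoothed optimum. On every data set, its expected excess cost is at most twice the increase in optimal cost caused by smoothing at a bandwidth of order $\sqrt p\,\Delta/\mu$. This requires no bound on the features, no curvature and no initial estimate. For demand noise of scale $s$ and $\mu\le1$, we prove that the minimax regret is of order
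$$\frac{sp}{n}+\min\Big\{\frac{p\Delta^2}{s\mu^2},\ \frac{\sqrt p\,\Delta}{\mu}\Big\},$$
and the algorithm attains it without knowing $s$. The privacy proof rests on the Borell–Brascamp–Lieb inequality and extends to objectives that are jointly convex in the data and the decision. For Lipschitz programs of this kind, including two-stage stochastic linear programs, it gives an optimal excess cost of order $\sqrt p$, where the exponential mechanism guarantees order $p$.

**Keywords:** newsvendor; differential privacy; customer-level privacy; convolution smoothing; minimax regret; convex programming.

## 1. Introduction

The feature-based newsvendor problem asks how much to stock given side information such as the weather or the calendar. Ban and Rudin (2019) showed that a good linear ordering policy can be learned from past observations $(d_i,x_i)$ by quantile regression. Because these observations are produced by people, Zhao, Zhou and Wang (2024) asked what it costs to learn the policy privately. With $n$ observations, $p$ features and $\mu$-Gaussian differential privacy (GDP), they obtained regret of order $\log(n)\{p/n+(p+\log n)^2/(\mu n)^2\}$.

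Their guarantee hides one observation. In inventory data an observation is usually a period, and one person appears in many periods.

- *Food service.* In the restaurant data of Zhao et al. (2024), each row is a day. A regular diner affects many of the rows.
- *Healthcare.* A patient with a chronic condition adds to a clinic's use of the same supply every week.
- *Finance.* A client with a standing withdrawal order changes a fund's cash needs in every period.

The difference has consequences. Removing a customer who buys $\Delta$ units in every period lowers the intercept of the optimal policy by $\Delta$. Consider an observer who knows the demand distribution of the rest of the market. Any consistent estimator, including that of Zhao et al. (2024), reveals this customer's presence to the observer with probability tending to one.

We therefore require that the released policy hide any change of at most $\Delta$ in *all* $n$ demands at once. The standard tools handle this requirement poorly. Privatizing the demands themselves takes noise of size $\sqrt n\,\Delta/\mu$ in each period. The non-private policy can be arbitrarily sensitive to the demands (Remark 1), so adding noise to it is no remedy. The exponential mechanism guarantees an excess cost of order $p\Delta/\mu$, which has the wrong dependence on $p$ and does not improve when demand has a density.

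### 1.1. Contributions

**1.1.1. A privacy guarantee derived from smoothing.** Let $\hat Q$ be the empirical cost and $\hat Q_\varpi$ its convolution with a Laplace kernel of bandwidth $\varpi$. We sample a policy from the density proportional to
$$\{\hat Q_\varpi(\beta)-\min\hat Q\}^{-(2p+1)}.$$
Theorem 1 shows that a bandwidth $\varpi\asymp\sqrt p\,\Delta/\mu$ makes this draw $\mu$-GDP for customers. No further noise is added and nothing is tuned.

**1.1.2. A bound for every data set, and the minimax regret.** The expected excess empirical cost is at most $2(\min\hat Q_\varpi-\min\hat Q)$. This is always at most $\varpi$, and it is of order $\varpi^2+p\varpi/n$ when demand has a bounded density (Theorem 2). Theorems 3 and 4 give matching upper and lower bounds on population regret, with no logarithmic gap.

**1.1.3. A general principle for convex programs.** Theorem 5 allows a customer to affect the features as well. Theorem 6 treats jointly convex objectives under an arbitrary bounded neighboring relation. It bounds the cost of privacy by twice the cost of a mean-zero perturbation of the data with the variance of about $p/\mu^2$ individuals. For Lipschitz objectives, the resulting bound is optimal and does not depend on the dimension of the data, the diameter of the feasible set or any condition number.

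### 1.2. Notation and Organization

We write $\|v\|_\Sigma=(v^\top\Sigma v)^{1/2}$, $\mathbb 1(\cdot)$ for an indicator and $\Phi$ for the standard normal distribution function. The symbol $\asymp$ denotes equality up to constant factors.

Section 2 reviews related work and Section 3 sets up the model. Section 4 gives the algorithm and its privacy guarantee, and Section 5 analyzes its cost. Section 6 contains the extensions and Section 7 concludes. The remaining proofs are in the appendices.

## 2. Related Review

*Private newsvendor and regression problems.* The closest work is Zhao et al. (2024). We take from it the problem, the GDP framework and the use of convolution smoothing, whose statistical theory is due to Fernandes et al. (2021) and He et al. (2023). In that paper smoothing makes noisy gradient descent converge quickly. Here it is the source of privacy. Chen et al. (2025) characterize private linear regression under general feature distributions, again when a single row is protected.

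*Privacy for people who contribute repeatedly.* The distinction between protecting an event and protecting a user appears in Dwork et al. (2010). Rastogi and Nath (2010) and Le Ny and Pappas (2014) protect users in aggregated time series and their linear transforms. In user-level learning (Levy et al. 2021) each user owns separate rows, whereas our customers share all the rows. We know of no earlier regret bound for the newsvendor in this setting.

*Private convex programming.* Our neighboring relation is the one that Hsu et al. (2014) and Han et al. (2014) use for linear and piecewise affine programs with sensitive right-hand sides. Their bounds depend on the size of the feasible set. Muñoz Medina et al. (2021) preserve feasibility, with a loss governed by a condition number. Recent work on private linear and conic programs (Ene et al. 2026, Chu and Zhang 2026) protects one constraint and counts violated constraints, which is a different problem.

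*Privacy by sampling.* The exponential mechanism is due to McSherry and Talwar (2007) and was applied to convex losses by Bassily et al. (2014). Gopi et al. (2022, 2023) prove GDP for Gibbs measures whose potentials are strongly convex and differ by a Lipschitz function. Bok et al. (2024) replace strong convexity by a diameter bound. We assume neither, and use joint convexity in the data and the decision instead. The use of polynomial tails to hide a data-dependent scale goes back to Nissim et al. (2007).

## 3. Problem Formulation

### 3.1. Feature-based Newsvendor Problem

Let $b>0$ and $h>0$ be the unit shortage and holding costs, and put $\tau=b/(b+h)$. After division by $b+h$, ordering $q$ against demand $d$ costs $\rho_\tau(d-q)$, where $\rho_\tau(u)=|u|/2+(\tau-1/2)u$. A policy $\beta\in\mathbb R^p$ orders $x^\top\beta$. For a data set $\mathcal S=\{(d_i,x_i)\}_{i=1}^n$, the empirical cost is
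$$\hat Q(\beta)=\frac1n\sum_{i=1}^n\rho_\tau(d_i-x_i^\top\beta).$$

Until Section 6 the features are public. Redundant features can then be removed beforehand, so we take the design matrix to have rank $p$.

**Definition 1.** Two data sets are *customer neighbors* if they have the same features and $|d_i-d_i'|\le\Delta$ for every $i$.

If each customer buys between $0$ and $\Delta$ units per period, this covers adding, removing or replacing a whole purchase history.

**Remark 1.** Take $p=1$, $\tau=1/2$, features $(1,1,\eta)$ and demands $(0,M,y)$ with $0\le y\le\eta M$. The minimizer of $\hat Q$ is $y/\eta$. One customer can thus move the first two orders by $\Delta/\eta$, which is arbitrarily large.

### 3.2. Convolution Smoothing with the Laplace Kernel

Let $\xi$ have density $e^{-|u|}/2$. For $\varpi>0$, define
$$\ell_\varpi(u)=\mathrm E\rho_\tau(u+\varpi\xi),\qquad \hat Q_\varpi(\beta)=\frac1n\sum_{i=1}^n\ell_\varpi(d_i-x_i^\top\beta).$$
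We choose this kernel because its approximation error is proportional to its curvature at every point.

**Lemma 1.** *The function $\ell_\varpi$ is convex, $1$-Lipschitz and twice continuously differentiable, and*
$$\ell_\varpi(u)-\rho_\tau(u)=\frac\varpi2e^{-|u|/\varpi}=\varpi^2\ell_\varpi''(u).$$

*Proof.* Convolution preserves convexity and the Lipschitz bound. Direct integration gives $\mathrm E|u+\varpi\xi|=|u|+\varpi e^{-|u|/\varpi}$, and it remains to differentiate twice. ∎

### 3.3. Assumptions

The privacy guarantees need no distributional assumption. For population regret, we let the rows be i.i.d. copies of $(d,x)$ with $\mathrm E|d|<\infty$. Let $\beta^*$ minimize $Q(\beta)=\mathrm E\rho_\tau(d-x^\top\beta)$, and write
$$\mathcal R(\beta)=Q(\beta)-Q(\beta^*),\qquad \hat{\mathcal R}(\beta)=\hat Q(\beta)-\hat Q(\beta^*),\qquad\varepsilon=d-x^\top\beta^*.$$

**Condition 1 (Feature distribution).** The matrix $\Sigma=\mathrm E(xx^\top)$ is positive definite, and $\mathrm E\cosh(u^\top\Sigma^{-1/2}x)\le e^{\upsilon^2\|u\|_2^2/2}$ for all $u\in\mathbb R^p$.

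**Condition 2 (Local growth).** For some $f_l,r>0$, we have $\mathcal R(\beta)\ge f_l\|\beta-\beta^*\|_\Sigma^2/2$ whenever $\|\beta-\beta^*\|_\Sigma\le r$.

**Condition 3 (Demand noise).** The variable $\varepsilon$ has a density bounded by $f_u$.

The assumptions of Zhao et al. (2024) imply all three conditions, with $r=1$. We do not need a Lipschitz density, a correctly specified linear quantile or knowledge of $\Sigma$.

## 4. A Customer-Level Private Algorithm

### 4.1. Preliminaries on Gaussian Differential Privacy

For distributions $P$ and $P'$, let $T(P,P')(\alpha)$ be the least type II error among tests of $P$ against $P'$ at level $\alpha$. Put $G_\mu(\alpha)=\Phi(\Phi^{-1}(1-\alpha)-\mu)$.

**Definition 2** (Dong et al. 2022). An algorithm $M$ is *$\mu$-GDP* for a neighboring relation if $T(M(\mathcal S),M(\mathcal S'))\ge G_\mu$ for all neighbors $\mathcal S,\mathcal S'$.

The outputs on neighbors are then within total variation distance $2\Phi(\mu/2)-1\le\mu/\sqrt{2\pi}$. An adaptive composition of $\mu_j$-GDP algorithms is $(\sum_j\mu_j^2)^{1/2}$-GDP (Dong et al. 2022).

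### 4.2. Proposed Algorithm

Throughout the paper,
$$m=2p+1,\qquad \kappa=\frac{\mu}{\sqrt{\pi(3p+1)}},\qquad\text{so that}\quad \frac1\kappa\le\frac{2\sqrt{\pi p}}{\mu}.\tag{1}$$

> **Algorithm 1 (Private policy by gap sampling).**
>
> **Input:** the data, $\tau$, $\Delta$ and $\mu$.
> 1. Set $\varpi=\Delta/\kappa$ and compute $\min\hat Q$ by linear programming.
> 2. Form the gap $H(\beta)=\hat Q_\varpi(\beta)-\min\hat Q$.
> 3. Draw $\hat\beta$ from the density on $\mathbb R^p$ proportional to $H(\beta)^{-m}$.
>
> **Output:** $\hat\beta$.

**Remark 2.** Step 3 reduces to log-concave sampling, for which polynomial-time methods are available (Lovász and Vempala 2007). The function $(\theta,y)\mapsto\theta^p\exp\{-\theta H(y/\theta)\}$ is log-concave on $(0,\infty)\times\mathbb R^p$, and under this density $y/\theta$ has the required law. Our theorems concern an exact draw. A sampler with total variation error $\eta$ has trade-off function at least $G_\mu(\alpha+\eta)-\eta$ for $\alpha\le1-\eta$.

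### 4.3. Privacy-protection Guarantee

All our privacy results follow from one proposition, in which $t$ parametrizes the line through two neighboring data sets. Here and below, $\Theta\subseteq\mathbb R^p$ is closed and convex with nonempty interior.

**Proposition 1.** *Let $F,\tilde F:\mathbb R\times\Theta\to\mathbb R$ be jointly convex, with $\tilde F>F$. Suppose that, for every $t$, the value $c(t)=\inf_\beta F(t,\beta)$ is finite and $\tilde F(t,\cdot)$ has compact sublevel sets. Suppose also that, for every $\beta$,*
$$\partial_t^2\tilde F(t,\beta)\le\kappa^2\{\tilde F(t,\beta)-F(t,\beta)\}\tag{2}$$
*in the sense of distributions. Then the densities $\nu_t\propto\{\tilde F(t,\cdot)-c(t)\}^{-m}$ on $\Theta$ satisfy $T(\nu_0,\nu_1)\ge G_\mu$ and $T(\nu_1,\nu_0)\ge G_\mu$.*

The logarithm of the gap turns out to be $\kappa$-Lipschitz in $t$. This alone gives a privacy loss of order $p\kappa$. The proof instead bounds a *second* derivative of the log-likelihood from below by a multiple of $-p\kappa^2$, which gives a loss of order $\sqrt p\,\kappa$. Inequality (2) controls the unnormalized density, and joint convexity controls the normalizing constant.

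**Theorem 1 (Privacy).** *For every design, Algorithm 1 is $\mu$-GDP for customer neighbors.*

*Proof.* Let $\delta_i=d_i'-d_i$. Let $F(t,\cdot)$ and $\tilde F(t,\cdot)$ be $\hat Q$ and $\hat Q_\varpi$ computed from the demands $d_i+t\delta_i$. Both are jointly convex and nonnegative. Their sublevel sets in $\beta$ are compact because the design has rank $p$. By Lemma 1, $\tilde F>F$ and
$$\partial_t^2\tilde F=\frac1n\sum_{i=1}^n\delta_i^2\,\ell_\varpi''(d_i+t\delta_i-x_i^\top\beta)\le\frac{\Delta^2}{\varpi^2}(\tilde F-F)=\kappa^2(\tilde F-F).$$
Apply Proposition 1 with $\Theta=\mathbb R^p$. ∎

## 5. Theoretical Performance

### 5.1. Performance Bound on Every Data Set

**Theorem 2 (Excess empirical cost).** *Let $e_1,\dots,e_n$ be the residuals of any minimizer of $\hat Q$.*

*(i) For every data set,*
$$\mathrm E\hat Q(\hat\beta)-\min\hat Q\le2(\min\hat Q_\varpi-\min\hat Q)\le\frac\varpi n\sum_{i=1}^ne^{-|e_i|/\varpi}\le\varpi .$$

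*(ii) Suppose that each $d_i$, given the features and the other demands, has a density bounded by $f_u$. Then, averaging also over the demands,*
$$\mathrm E\{\hat Q(\hat\beta)-\min\hat Q\}\le2f_u\varpi^2+p\varpi/n .$$

By part (i), the cost comes essentially from periods whose demand lies within about $\varpi$ of the order. Part (ii) allows arbitrary features, dependent demands and a misspecified policy class.

### 5.2. Regret Analysis

Define the population smoothing bias
$$B(\varpi)=\mathrm E\{\ell_\varpi(\varepsilon)-\rho_\tau(\varepsilon)\}=\frac\varpi2\,\mathrm Ee^{-|\varepsilon|/\varpi}.$$
It is always at most $\varpi/2$. Under Condition 3 it is also at most $f_u\varpi^2$.

**Theorem 3 (Regret upper bound).** *Assume Conditions 1 and 2. For $z\ge0$, put*
$$\epsilon_n=\frac{2^{12}\upsilon^2(p+z)}{f_ln},\qquad K=\frac4{f_lr},$$
*and suppose that $16\epsilon_n<f_lr^2$. There is an event $\mathcal E$, determined by the sample and of probability at least $1-e^{-z}$, such that*
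$$\mathrm E\{\mathcal R(\hat\beta)\mathbb 1(\mathcal E)\}\le K\{2B(\varpi)+3\epsilon_n\}.$$
*Moreover, with probability at least $1-3e^{-z}$,*
$$\mathcal R(\hat\beta)\le8Ke^{z/p}\{B(\varpi)+\varpi z/n+\epsilon_n\}.$$

### 5.3. Minimax Optimality

The bias $B(\varpi)$ is the cost of missing the optimal order by a random amount of size $\sqrt p\,\Delta/\mu$. The next theorem shows that an error of this size is unavoidable, for every noise distribution and every sample size.

Consider the model $d=x^\top\beta^*+\varepsilon$, where $x_1=1$ and $x_2,\dots,x_p$ are independent uniform signs. The noise $\varepsilon$ is integrable and independent of $x$, and zero is a $\tau$-quantile of it. Put
$$g(a)=\mathrm E\{\rho_\tau(\varepsilon-a)-\rho_\tau(\varepsilon)\},\qquad\omega(t)=\min\{g(t),g(-t)\}.$$

**Theorem 4 (Regret lower bound).** *Let $p\ge2$, $\mu\le1$ and $n\ge1$. For every algorithm that is $\mu$-GDP for customer neighbors, there is a $\beta^*$ under which its output $\hat\beta$ satisfies*
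$$P\Big\{\mathcal R(\hat\beta)\ge\frac12\,\omega\Big(\frac{\sqrt p\,\Delta}{28\mu}\Big)\Big\}\ge\frac15 .$$
*If $\varepsilon$ is normal with standard deviation $s$, then $\Delta/\mu$ can be replaced by $\max\{\Delta/\mu,\,s/\sqrt n\}$.*

**Corollary 1 (Minimax regret).** *Fix $\tau$. Let $p\ge2$, $\mu\le1$ and $n\ge C_\tau p$ for a large enough constant $C_\tau$. In the normal model above, the smallest regret that a private algorithm can guarantee with probability $0.9$ for all $\beta^*$ is of order*
$$\frac{sp}n+\min\Big\{\frac{p\Delta^2}{s\mu^2},\ \frac{\sqrt p\,\Delta}\mu\Big\}.\tag{3}$$
*Algorithm 1 attains this order uniformly over all distributions satisfying Conditions 1–3 with $\upsilon\asymp1$ and $f_l\asymp f_u\asymp1/r\asymp1/s$.*

To interpret (3), let $s=\Delta\sqrt N$, the noise scale of a market of about $N$ independent customers. When $p\le\mu^2N$, the regret relative to $s$ is of order
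$$\frac pn+\frac p{\mu^2N}.$$
A private learner therefore performs as though it had $\min\{n,\mu^2N\}$ periods of data. Once $n$ exceeds $\mu^2N$, a longer history no longer improves the order of the regret.

### 5.4. Proof Strategy and Key Intermediate Results

The upper bounds use two further facts. The first says that the sampling density concentrates at the scale of the smallest gap, whatever that scale is. This is why Algorithm 1 needs no tuning. The proof adapts the volume argument used for Gibbs measures by Kalai and Vempala (2006).

**Proposition 2.** *Let $H:\Theta\to(0,\infty)$ be convex with compact sublevel sets, and let $H_0=\min H$. Then $H^{-m}$ is integrable. A draw $\hat\beta$ from the corresponding density satisfies*
$$\mathrm EH(\hat\beta)\le2H_0\qquad\text{and}\qquad P\{H(\hat\beta)>4e^{z/p}H_0\}\le e^{-z}\quad(z\ge0).$$

The second fact transfers empirical cost to population cost, simultaneously for all policies.

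**Proposition 3.** *Under the assumptions of Theorem 3, there is an event $\mathcal E$ of probability at least $1-e^{-z}$ on which*
$$\hat{\mathcal R}(\beta)\ge\mathcal R(\beta)/K-\epsilon_n\qquad\text{for all }\beta\in\mathbb R^p .$$
*On this event the design has rank $p$.*

## 6. Extensions

### 6.1. Features That Depend on the Customer

Features such as reservations or lagged demand are themselves sensitive. Call two data sets *$(\Delta,\Gamma)$-neighbors* if $|d_i-d_i'|\le\Delta$ and $\|x_i-x_i'\|_2\le\Gamma$ for every $i$, where $\Gamma>0$. We now restrict policies to $\Theta=\{\beta:\|\beta\|_2\le R\}$ and make no rank assumption.

A *step* with public center $\beta_0$, penalty $\lambda>0$ and privacy level $\mu$ sets $\varpi=(\Delta+R\Gamma)/\kappa$. It then draws from the density on $\Theta$ proportional to $H^{-m}$, where
$$H(\beta)=\hat Q_\varpi(\beta)+\frac\lambda2\|\beta-\beta_0\|_2^2+\frac{\Gamma^2}{\lambda\kappa^2}-\min_{\beta'\in\Theta}\Big\{\hat Q(\beta')+\frac\lambda2\|\beta'-\beta_0\|_2^2\Big\}.\tag{4}$$

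**Theorem 5 (Sensitive features).**

*(i) A step is $\mu$-GDP for $(\Delta,\Gamma)$-neighbors.*

*(ii) With $\beta_0=0$ and $\lambda=\Gamma/(R\kappa)$, its output satisfies $\mathrm E\hat Q(\hat\beta)-\min_\Theta\hat Q\le5\varpi/2$ on every data set.*

*(iii) Assume the hypotheses of Theorem 3, Condition 3 and $\beta^*\in\Theta$. Let $\phi>0$ satisfy $\mathcal R(\beta)\ge\phi\|\beta-\beta^*\|_2^2/2$ on $\Theta$, and set $\lambda=\phi/(12K)$. Starting from $\beta^{(0)}=0$, obtain $\beta^{(j)}$ for $j=1,\dots,J$ by a step with center $\beta^{(j-1)}$ and privacy level $2^{-(J-j+1)/2}\mu$. Then $\beta^{(J)}$ is $\mu$-GDP and*
$$\mathrm E\{\mathcal R(\beta^{(J)})\mathbb 1(\mathcal E)\}\le4^{-J}\mathcal R(0)+4K\epsilon_n+\frac{8K}{\kappa^2}\Big\{f_u(\Delta+R\Gamma)^2+\frac{\Gamma^2}\lambda\Big\}.$$

Such a $\phi$ exists by Condition 2, convexity and the boundedness of $\Theta$. Since $\kappa^{-2}\asymp p/\mu^2$, the fast rate in (3) persists when the features are protected too.

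### 6.2. General Convex Programs

Let $F:\mathbb R^k\times\Theta\to\mathbb R$ be continuous and jointly convex in the data $d$ and the decision $\beta$. Assume that $F$ is Lipschitz in $d$ uniformly in $\beta$, and that each $F(d,\cdot)$ has bounded sublevel sets. Let $\mathcal D\subset\mathbb R^k$ be a nonempty bounded Borel set containing the changes that one individual can cause. Call $d$ and $d'$ neighbors if $d'-d\in\mathcal D$.

Let $W$ be a scalar Brownian motion, and let $\zeta$ be an independent exponential time with mean $2/\kappa^2\asymp p/\mu^2$. Define
$$\tilde F(d,\beta)=\sup_\sigma\ \mathrm EF\Big(d+\int_0^\zeta\sigma_t\,dW_t,\ \beta\Big),\tag{5}$$
where $\sigma$ ranges over $\mathcal D$-valued processes that are progressively measurable with respect to $W$. Informally, an adversary keeps choosing an individual, and chance decides whether that individual is added or removed. For the newsvendor, the constant choice $\sigma=(\Delta,\dots,\Delta)$ produces $\hat Q_\varpi$, because $\kappa W_\zeta$ has the law of $\xi$.

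**Theorem 6 (General convex programs).** *For $\eta>0$, draw $\hat\beta$ from the density on $\Theta$ proportional to $\{\tilde F(d,\cdot)+\eta-\min F(d,\cdot)\}^{-m}$. This algorithm is $\mu$-GDP, and for every $d$,*
$$\mathrm EF(d,\hat\beta)-\min F(d,\cdot)\le2\{\min\tilde F(d,\cdot)-\min F(d,\cdot)\}+\eta .$$

Reductions from robustness to privacy (Hopkins et al. 2023, Asi et al. 2023) pay for adversarial changes to a number of individuals proportional to $p$. In (5) the signs are random, so the changes largely cancel.

**Corollary 2.** *For small enough $\eta$, the expected excess cost in Theorem 6 is at most*

*(a) $11L\Delta\sqrt p/\mu$, if $F$ is $L$-Lipschitz in $d$ for the Euclidean norm and $\mathcal D$ lies in the Euclidean ball of radius $\Delta$;*

*(b) $15\Delta\sqrt{p\log k}/\mu$, if $F(d,\beta)=\max_{j\le k}(a_j^\top\beta-d_j)$ with $k\ge2$ and $\mathcal D=[-\Delta,\Delta]^k$.*

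*For $p\ge2$ and $\mu\le1$, bound (a) is optimal over its class up to a universal constant.*

Part (b) bounds the largest constraint violation in a feasible linear system with a private right-hand side.

Part (a) covers two-stage stochastic linear programs, such as newsvendor networks and assemble-to-order systems. In these,
$$F(d,\beta)=\frac1n\sum_{i=1}^n\{c_i^\top\beta+V(d_i-T_i\beta)\},$$
where $d_i$ is a demand vector and the recourse cost $V$ is convex and $L_0$-Lipschitz. Suppose that a customer's basket has norm at most $\Delta$ in each period. Then (a) applies with Lipschitz constant $L_0/\sqrt n$ and radius $\sqrt n\,\Delta$. The excess cost is at most $11L_0\Delta\sqrt p/\mu$, with no further dependence on the number of periods, products or recourse variables.

## 7. Concluding Remarks and Discussions

Protecting a customer's whole purchase history costs about as much as missing the optimal order by $\sqrt p\,\Delta/\mu$ units. One sampling rule attains this cost, both when demand has a density and when it does not. Its privacy proof uses only joint convexity and the comparison (2) between curvature and smoothing error.

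The results have several limits. Customer-level and period-level privacy do not imply each other, since the latter allows an arbitrary change in one row. Our constants are not optimized, and we have not evaluated the algorithm numerically. We do not claim that the dependence on $R$ and $\Gamma$ in Theorem 5 is optimal, or that (5) can be computed efficiently in general. The optimal regret for customers who appear in only a small share of the periods remains open.

## Appendix A. Technical Lemmas

The first lemma is the marginal form of the Borell–Brascamp–Lieb inequality (Borell 1975, Brascamp and Lieb 1976), which we quote. The others are proved in Appendix D.

**Lemma 2.** *Let $H:\mathbb R\times\Theta\to(0,\infty)$ be jointly convex and let $m>p$. If $Z(t)=\int_\Theta H(t,\beta)^{-m}d\beta$ is finite for all $t$, then $Z^{-1/(m-p)}$ is convex.*

**Lemma 3.** *Let $y:\mathbb R\to(0,\infty)$ have a locally Lipschitz derivative, with $y''\le\kappa^2y$ almost everywhere. Then $|y'|\le\kappa y$.*

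The next lemma turns a second-derivative bound into a GDP bound. It is in the spirit of convex-order comparisons between sub-Gaussian and Gaussian variables (see van Handel 2025).

**Lemma 4.** *Let $u:\mathbb R\to(0,1)$ be continuously differentiable and let $M>0$. If $\log u(t)+Mt^2/2$ and $\log\{1-u(t)\}+Mt^2/2$ are both convex, then $|(\Phi^{-1}\circ u)'|\le\sqrt{\pi M/2}$.*

**Lemma 5.** *Under Condition 1, for any $\varrho>0$ and $z\ge0$, with probability at least $1-e^{-z}$,*
$$\sup_{\|\beta-\beta^*\|_\Sigma\le\varrho}\{\mathcal R(\beta)-\hat{\mathcal R}(\beta)\}\le8\upsilon\varrho\sqrt{(p+z)/n}.$$

## Appendix B. Proof of Theorems

### B.1. Proof of Theorem 2

We have $\hat Q(\hat\beta)-\min\hat Q\le H(\hat\beta)$ and $\min H=\min\hat Q_\varpi-\min\hat Q$. Proposition 2 gives the first inequality in (i). Evaluating $H$ at a minimizer of $\hat Q$ and using Lemma 1 gives the second.

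For (ii), use the minimizer of smallest Euclidean norm. Any $p+1$ feature vectors are linearly dependent. If the corresponding residuals all vanished, the demands would satisfy a nontrivial linear equation determined by the features. This has probability zero, so almost surely at most $p$ residuals vanish.

Next we use a familiar invariance of regression quantiles (Koenker 2005). Fix everything except $d_i$, and let $\beta(y)$ be the chosen minimizer when $d_i=y$. Suppose that $y'>y>x_i^\top\beta(y)$. Near $\beta(y)$, the objectives for $y$ and $y'$ differ by a constant. Hence $\beta(y)$ is a local minimizer for $y'$, and it has locally the smallest norm among minimizers. By convexity both properties are global, so $\beta(y')=\beta(y)$.

It follows that $x_i^\top\beta(y)$ takes a single value $q$ on the set of $y$ for which $e_i>0$. The conditional expectation of $e^{-|e_i|/\varpi}\mathbb 1(e_i>0)$ is therefore at most
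$$\int_q^\infty f_ue^{-(y-q)/\varpi}dy=f_u\varpi .$$
Negative residuals are treated in the same way. Thus $\mathrm E\sum_ie^{-|e_i|/\varpi}\le2nf_u\varpi+p$, and (i) completes the proof. ∎

### B.2. Proof of Theorem 3

Let
$$A_n(\varpi)=\hat Q_\varpi(\beta^*)-\hat Q(\beta^*)=\frac\varpi{2n}\sum_{i=1}^ne^{-|\varepsilon_i|/\varpi},$$
which has mean $B(\varpi)$. On the event $\mathcal E$ of Proposition 3 we have $\min\hat Q\ge\hat Q(\beta^*)-\epsilon_n$. Since also $\hat{\mathcal R}\le H$, on this event
$$\min H\le H(\beta^*)\le A_n(\varpi)+\epsilon_n,\qquad \mathcal R(\hat\beta)\le K\{H(\hat\beta)+\epsilon_n\}.\tag{6}$$
Applying Proposition 2 conditionally on the sample gives the bound in expectation.

Any variable $U\in[0,1]$ satisfies $\mathrm Ee^U\le e^{2\mathrm EU}$. By Chernoff's inequality, $A_n(\varpi)\le2B(\varpi)+\varpi z/(2n)$ with probability at least $1-e^{-z}$. Combining this with (6) and the tail bound in Proposition 2 proves the second claim. ∎

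### B.3. Proof of Theorem 4 and Corollary 1

For $\theta\in\{-1,1\}^{p-1}$ and $a>0$, let $\beta^\theta=(0,a\theta)$. We choose $a$ so that flipping one coordinate of $\theta$ changes the law of the output by at most $1/\sqrt{2\pi}<0.4$ in total variation. There are two choices.

- Let $k=\lfloor1/\mu\rfloor$ and $a=k\Delta/2\ge\Delta/(4\mu)$. With the features and noise held fixed, a flip changes each demand by $\pm k\Delta$. The two data sets are joined by $k$ neighbor steps, so the distance is at most $k\mu/\sqrt{2\pi}$.
- For normal noise, let $a=s/(2\sqrt n)$. Given the features, the two demand vectors are normal with covariance $s^2I$ and means at distance $s$. Their total variation distance is $2\Phi(1/2)-1$.

We now follow Assouad's method. Let $\theta$ be uniform, and estimate it by the signs of $\hat\beta_2,\dots,\hat\beta_p$. Each sign is wrong with probability at least $(1-0.4)/2=0.3$. The fraction of wrong signs lies in $[0,1]$, so it is at least $1/8$ with probability at least $(0.3-1/8)/(7/8)=1/5$. The same is then true under some fixed $\theta$.

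On that event, write $\hat\beta-\beta^\theta=(v_1,v_-)$. We have $\|v_-\|_2\ge a\sqrt{(p-1)/8}\ge a\sqrt p/4$. For a fresh feature vector $(1,x_-)$, the variable $U=x_-^\top v_-$ is symmetric, with $\mathrm EU^2=\|v_-\|_2^2$ and $\mathrm EU^4\le3\|v_-\|_2^4$. Hölder's inequality gives
$$t:=\mathrm E|U|\ge\|v_-\|_2/\sqrt3\ge a\sqrt p/7 .$$
The function $g$ is convex and has minimum $g(0)=0$. By symmetry of $U$ and Jensen's inequality,
$$\mathcal R(\hat\beta)=\mathrm Eg(v_1+U)\ge\tfrac12\{g(v_1+t)+g(v_1-t)\}\ge\tfrac12\omega(t).$$
Since $\omega$ is nondecreasing on $[0,\infty)$, Theorem 4 follows.

For Corollary 1, normal noise has $\omega(t)\asymp\min\{t^2/s,t\}$, with constants depending on $\tau$. Theorem 4 then gives the lower bound (3).

The normal model satisfies Condition 1 with $\Sigma=I$ and $\upsilon=1$, and Condition 3 with $f_u\asymp1/s$. The Paley–Zygmund inequality gives $P(|x^\top v|\ge\|v\|_2/2)\ge3/16$, so $\mathcal R(\beta^*+v)\ge\frac3{16}\omega(\|v\|_2/2)$. Hence Condition 2 holds with $r=s$ and $f_l\asymp1/s$. For any distribution with constants of these orders, Theorem 3 with $z=3$ and Markov's inequality give the upper bound. ∎

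**Remark 3.** The hard instances can be built from individual customers. Assign $k$ customers to each non-constant feature $j$, each buying $\Delta(1+\theta_jx_{ij})/2$ in period $i$. This reproduces the model up to a known intercept, and a flip replaces $k$ customers. The privacy lower bound therefore also holds for algorithms that see these customers' separate purchase histories.

### B.4. Proof of Theorem 5

(i) Let $\delta_i=d_i'-d_i$, $\gamma_i=x_i'-x_i$ and $e_i(t,\beta)=d_i+t\delta_i-(x_i+t\gamma_i)^\top\beta$. Put $\eta=\Gamma^2/(\lambda\kappa^2)$ and
$$q(t,\beta)=\frac\lambda2\|\beta-\beta_0\|_2^2+\frac{\Gamma^2t^2}{2\lambda},\qquad F=\frac1n\sum_i\rho_\tau(e_i)+q,\qquad\tilde F=\frac1n\sum_i\ell_\varpi(e_i)+q+\eta .$$
For $|a|\le1$, the quadratic function $a\,e_i+q$ is jointly convex, because
$$|at\gamma_i^\top\beta|\le\frac\lambda2\|\beta\|_2^2+\frac{\Gamma^2t^2}{2\lambda}.$$
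Both $\rho_\tau$ and $\ell_\varpi$ are suprema of affine functions with slopes in $[-1,1]$. Hence $F$ and $\tilde F$ are jointly convex.

On $\Theta$ we have $|\partial_te_i|\le\Delta+R\Gamma=\kappa\varpi$. Lemma 1 gives
$$\partial_t^2\tilde F\le\kappa^2(\tilde F-F-\eta)+\Gamma^2/\lambda=\kappa^2(\tilde F-F).$$
The term $\Gamma^2t^2/(2\lambda)$ cancels in $\tilde F-\min_\beta F$. At $t=0$ and $t=1$, this gap is therefore (4) for the two data sets, and Proposition 1 applies.

(ii) Here $\eta=R\Gamma/\kappa\le\varpi$, and the penalty is at most $\lambda R^2/2=\eta/2$. Thus $\hat Q(\hat\beta)-\min_\Theta\hat Q\le H(\hat\beta)-\eta/2$. Since $\min H\le\varpi/2+\eta$, Proposition 2 bounds the expectation by $\varpi+3\eta/2\le5\varpi/2$.

(iii) The squared privacy levels sum to less than $\mu^2$, so privacy follows by composition. Let $H_j,\varpi_j,\eta_j$ be the quantities used in step $j$, and put
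$$P_j=\frac\lambda2\|\beta^*-\beta^{(j-1)}\|_2^2\le\frac{\mathcal R(\beta^{(j-1)})}{12K}.$$
On $\mathcal E$, the minimum in (4) lies between $\hat Q(\beta^*)-\epsilon_n$ and $\hat Q(\beta^*)+P_j$. Therefore
$$H_j(\beta^*)\le A_n(\varpi_j)+P_j+\eta_j+\epsilon_n,\qquad\hat{\mathcal R}(\beta^{(j)})\le H_j(\beta^{(j)})+P_j .$$
Let $y_j=\mathrm E\{\mathcal R(\beta^{(j)})\mathbb 1(\mathcal E)\}$. Propositions 2 and 3 give
$$y_j\le\tfrac14y_{j-1}+K\{2f_u\varpi_j^2+2\eta_j+3\epsilon_n\}.$$
Here $f_u\varpi_j^2+\eta_j=2^{J-j+1}\kappa^{-2}\{f_u(\Delta+R\Gamma)^2+\Gamma^2/\lambda\}$. Iterating and summing the two geometric series proves the claim. ∎

### B.5. Proof of Theorem 6 and Corollary 2

The function $\tilde F$ is finite and Lipschitz in $d$, because $F$ is Lipschitz and $\mathcal D$ is bounded. It is a supremum of continuous jointly convex functions, and $\tilde F\ge F$ by Jensen's inequality. Hence it is jointly convex and has compact sublevel sets in $\beta$.

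Fix $d$, $\beta$ and $\delta\in\mathcal D$. Put $f(t)=F(d+t\delta,\beta)$ and $\tilde f(t)=\tilde F(d+t\delta,\beta)$. Fix $t\in\mathbb R$ and $a,\epsilon>0$. For each $y\in\epsilon\mathbb Z$, choose a process that is $\epsilon$-optimal in (5) at $d+(t+y)\delta$.

Starting from $d+t\delta$, use $\sigma=\delta$ until time $a$. Afterwards, apply to the later increments of $W$ the process chosen for the grid point nearest to $W_a$. Given $\zeta\le a$, the expected value is at least $f(t)$ by Jensen's inequality. Given $\zeta>a$, it is at least $\mathrm E\tilde f(t+W_a)-O(\epsilon)$, by the lack of memory of $\zeta$ and the Lipschitz property. Letting $\epsilon\to0$ gives
$$\tilde f(t)\ge(1-e^{-\kappa^2a/2})f(t)+e^{-\kappa^2a/2}\,\mathrm E\tilde f(t+W_a).$$
Equivalently,
$$\mathrm E\tilde f(t+W_a)-\tilde f(t)\le(e^{\kappa^2a/2}-1)\{\tilde f(t)-f(t)\}.$$
Divide by $a/2$, integrate against a nonnegative smooth function of compact support, and let $a\to0$. This shows that $\tilde f''\le\kappa^2(\tilde f-f)$ in the sense of distributions.

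Proposition 1, applied to $F$ and $\tilde F+\eta$ along the line $d+t\delta$, now proves privacy. The excess cost is at most $H(\hat\beta)-\eta$, where $H=\tilde F(d,\cdot)+\eta-\min F(d,\cdot)$. Proposition 2 gives the stated bound.

For Corollary 2, let $U=\int_0^\zeta\sigma_t\,dW_t$. In case (a), the Itô isometry gives
$$\tilde F-F\le L\sup_\sigma\mathrm E\|U\|_2\le\sqrt2L\Delta/\kappa .$$
In case (b), given $\zeta$, each coordinate of $U$ is sub-Gaussian with variance proxy $\Delta^2\zeta$. Hence
$$\tilde F-F\le\Delta\,\mathrm E\sqrt{2\zeta\log k}\le2\Delta\sqrt{\log k}/\kappa .$$
The constants follow from (1), since $4\sqrt{2\pi}<11$ and $8\sqrt\pi<15$.

For optimality, take $F=\hat Q$ with $\tau=1/2$, the design consisting of all $n=2^{p-1}$ sign patterns, and $\varepsilon=0$. Excess empirical cost then equals regret, and the argument of B.3 bounds its expectation below by a constant multiple of $\sqrt p\,\Delta/\mu$. This objective is $n^{-1/2}$-Lipschitz in $d$, and $[-\Delta,\Delta]^n$ lies in the ball of radius $\sqrt n\,\Delta$. The lower bound therefore matches (a). ∎

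## Appendix C. Proof of Propositions

### C.1. Proof of Proposition 1

Put $H(t,\beta)=\tilde F(t,\beta)-c(t)$, which is positive. The densities $\nu_t$ are well defined by Proposition 2. By convexity and (2), $\partial_t^2\tilde F$ is nonnegative and locally bounded in $t$, so $\partial_t\tilde F$ exists and is locally Lipschitz in $t$. The function $c$ is convex because $F$ is jointly convex.

The gap $H$ need not be jointly convex, so Lemma 2 cannot be applied to it directly. We replace $c$ by a tangent line.

*Step 1: a tangent family.* Let $c$ be differentiable at $t_0$, and define
$$\bar H(t,\beta)=\tilde F(t,\beta)-c(t_0)-c'(t_0)(t-t_0).$$
This function is jointly convex. The tangent lies below $c$, so $\bar H\ge H\ge\tilde F-F>0$. By (2), $\partial_t^2\bar H\le\kappa^2\bar H$ on all of $\mathbb R$. Lemma 3 then gives
$$|\partial_t\log\bar H|\le\kappa,\qquad\partial_t^2\log\bar H\le\kappa^2.\tag{7}$$

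At $t_0$, the functions $H$ and $\bar H$ have the same value and the same $t$-derivative. This holds for almost every $t_0$, and $H$ is locally Lipschitz in $t$. Hence $\log H$ is also $\kappa$-Lipschitz in $t$. These Lipschitz bounds justify every differentiation under an integral sign below.

*Step 2: the tangent log-likelihood.* Let $\bar Z(t)=\int_\Theta\bar H^{-m}d\beta$ and $Y=\bar Z^{-1/(m-p)}$. By (7), $Y$ is continuously differentiable and $|Y'/Y|\le m\kappa/(m-p)$. By Lemma 2, $Y$ is convex. Hence, in the sense of distributions,
$$(\log Y)''\ge-(Y'/Y)^2\ge-\frac{m^2\kappa^2}{(m-p)^2}.$$
The density $\bar\nu_t=\bar H^{-m}/\bar Z$ has logarithm $-m\log\bar H+(m-p)\log Y$. For every $\beta$, therefore,
$$\partial_t^2\log\bar\nu_t(\beta)\ge-\kappa^2\Big(m+\frac{m^2}{m-p}\Big)=-\kappa^2\Big(6p+1+\frac1{p+1}\Big)\ge-M,$$
where $M=(6p+2)\kappa^2=2\mu^2/\pi$.

*Step 3: tests.* Let $\chi:\Theta\to[0,1]$ be a test. We may assume that it is neither almost everywhere $0$ nor almost everywhere $1$. Put $u(t)=\int\chi\nu_t$ and $\bar u(t)=\int\chi\bar\nu_t$.

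By Step 2, $t\mapsto e^{Mt^2/2}\bar\nu_t(\beta)$ is log-convex for every $\beta$. Integrals of log-convex functions are log-convex, by Hölder's inequality. Hence $e^{Mt^2/2}\bar u$ and $e^{Mt^2/2}(1-\bar u)$ are log-convex. Since $\bar u$ is continuously differentiable, Lemma 4 gives
$$|(\Phi^{-1}\circ\bar u)'|\le\sqrt{\pi M/2}=\mu .$$

By Step 1, $u(t_0)=\bar u(t_0)$ and $u'(t_0)=\bar u'(t_0)$. Thus $|(\Phi^{-1}\circ u)'|\le\mu$ almost everywhere. The function $\Phi^{-1}\circ u$ is locally Lipschitz, so
$$|\Phi^{-1}(u(1))-\Phi^{-1}(u(0))|\le\mu .$$
A test with type I error $u(0)$ therefore has type II error $1-u(1)\ge G_\mu(u(0))$. The same holds with $0$ and $1$ exchanged. ∎

### C.2. Proof of Proposition 2

Rescale so that $H_0=1$, and let $V(y)=\mathrm{vol}\{H\le1+y\}$. For $0<y'<y$, shrinking $\{H\le1+y\}$ toward a minimizer by the factor $y'/y$ maps it into $\{H\le1+y'\}$. Hence $w(y)=V(y)/y^p$ is nonincreasing.

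For integers $k>p$,
$$\int_\Theta H^{-k}=k\int_0^\infty\frac{w(y)\,y^p}{(1+y)^{k+1}}\,dy,\qquad k\int_0^\infty\frac{y^p}{(1+y)^{k+1}}\,dy=\binom{k-1}p^{-1}.$$
The first integral is finite because $V(y)\le V(1)\max\{1,y\}^p$.

Let $1\le j\le p$. Under the probability density proportional to $y^p(1+y)^{-m-1}$, the nonincreasing function $w$ and the increasing function $(1+y)^j$ have nonpositive covariance. It follows that
$$\mathrm EH(\hat\beta)^j=\frac{\int H^{-(m-j)}}{\int H^{-m}}\le\binom{2p}p\Big/\binom{2p-j}p .$$
The right side equals $2$ for $j=1$ and is at most $4^p$ for $j=p$. Markov's inequality gives the tail bound. ∎

### C.3. Proof of Proposition 3

Let $\varrho_0=256\,\upsilon f_l^{-1}\sqrt{(p+z)/n}$, so that $\epsilon_n=f_l\varrho_0^2/16$ and $\varrho_0<r$. For each integer $k\ge0$, apply Lemma 5 with radius $2^k\varrho_0$ and with $z+k+1$ in place of $z$. The failure probabilities sum to at most $e^{-z}$. Let $\mathcal E$ be the event that all these bounds hold, and write $v=\beta-\beta^*$.

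We have $p+z+k+1\le(k+2)(p+z)$ and $\sqrt{k+2}\le2^{k+1}$. On $\mathcal E$, therefore,
$$\mathcal R(\beta)-\hat{\mathcal R}(\beta)\le4^k\epsilon_n\qquad\text{whenever }\|v\|_\Sigma\le2^k\varrho_0 .$$
Also $\mathcal R(\beta)\le\mathrm E|x^\top v|\le\|v\|_\Sigma$, which together with Condition 2 implies $K\ge2$. There are three cases.

- If $\|v\|_\Sigma\le\varrho_0$, then $\hat{\mathcal R}\ge\mathcal R-\epsilon_n$.
- If $\varrho_0<\|v\|_\Sigma\le r$, choose $k\ge1$ with $2^{k-1}\varrho_0<\|v\|_\Sigma\le2^k\varrho_0$. Then $4^k\epsilon_n\le f_l\|v\|_\Sigma^2/4\le\mathcal R/2$, so $\hat{\mathcal R}\ge\mathcal R/2$.
- If $\|v\|_\Sigma>r$, convexity of $\hat{\mathcal R}$ and the previous case at radius $r$ give $\hat{\mathcal R}\ge f_lr\|v\|_\Sigma/4\ge\mathcal R/K$.

The last case also shows that $\hat Q$ tends to infinity in every direction, so the design has rank $p$. ∎

## Appendix D. Proofs of Technical Lemmas

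### D.1. Proof of Lemma 3

By variation of constants,
$$y(t_0+t)=y(t_0)\cosh\kappa t+y'(t_0)\frac{\sinh\kappa t}\kappa+\int_0^t\frac{\sinh\kappa(t-a)}\kappa\,(y''-\kappa^2y)(t_0+a)\,da .$$
The integral is nonpositive for both signs of $t$, and the left side is positive. Dividing by $\cosh\kappa t$ and letting $t\to\pm\infty$ gives $y(t_0)\pm y'(t_0)/\kappa\ge0$. ∎

### D.2. Proof of Lemma 4

Rescale $t$ so that $M=1$. The two convexity assumptions give, with $u$ and $u'$ evaluated at $t$,
$$u(t+a)\ge u\,e^{au'/u-a^2/2},\qquad1-u(t+a)\ge(1-u)\,e^{-au'/(1-u)-a^2/2}.$$
Adding these and expanding to second order in $a$ yields
$$(u')^2\le u(1-u).\tag{8}$$

Let $\psi=\log(2u)$. We claim that
$$(\psi')^2+2\psi\le1\qquad\text{wherever }u\le1/2 .\tag{9}$$
Suppose instead that the left side equals $c_0>1$ at a point where $\psi\le0$. After reflecting $t$, we may assume that $\psi'>0$ there.

The function $\psi'(t)+t$ is continuous and nondecreasing, and
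$$d\{(\psi')^2+2\psi\}=2\psi'\,d(\psi'+t)$$
as Stieltjes measures. So $(\psi')^2+2\psi$ cannot decrease while $\psi'>0$. Moving to the right, we therefore have $\psi'\ge\sqrt{c_0}$ for as long as $\psi\le0$. Hence $\psi$ reaches $0$ with $\psi'>1$. At that point $u=1/2$ and $u'>1/2$, which contradicts (8). This proves (9).

Now consider a point with $u=1-\Phi(z)$ and $z\ge0$. Let $\Lambda=\Phi'/(1-\Phi)$ be the normal hazard rate, so that $|(\Phi^{-1}\circ u)'|=|\psi'|/\Lambda(z)$. By (9), it suffices to show that
$$1-2\log\{2(1-\Phi(z))\}\le\frac\pi2\Lambda(z)^2 .$$
Both sides equal $1$ at $z=0$, and their derivatives are $2\Lambda$ and $\pi\Lambda\Lambda'$. The function $\Lambda$ is convex (Sampford 1953), so $\Lambda'(z)\ge\Lambda'(0)=2/\pi$. This proves the inequality. At points with $u\ge1/2$, apply the same argument to $1-u$. ∎

### D.3. Proof of Lemma 5

This is the standard argument, which Zhao et al. (2024) give for the smoothed loss. Let $D$ be the supremum, let $w_i=\Sigma^{-1/2}x_i$, and let $\theta_i$ be independent uniform signs. Symmetrization and the contraction inequality (Ledoux and Talagrand 1991, inequality (4.20)) give, for $a>0$,
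$$\mathrm Ee^{aD}\le\mathrm E\exp\Big(2a\varrho\Big\|\frac1n\sum_i\theta_iw_i\Big\|_2\Big)\le5^p\exp\Big(\frac{8a^2\varrho^2\upsilon^2}n\Big).$$
The second inequality uses a $1/2$-net of the unit sphere with at most $5^p$ points, together with Condition 1. By Chernoff's inequality, $D\le4\upsilon\varrho\sqrt{2(p\log5+z)/n}$ with probability at least $1-e^{-z}$, which implies the claim. ∎
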